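# One Bit per Frame: Formigrams Determine the Interaction Law of a Gradient Swarm

Claude

*Autonomous unpublished manuscript*

## Abstract

A formigram records how a moving population splits and regroups at one spatial scale, and it discards all positions. Formigrams and their barcodes have been used experimentally to tell models of collective motion apart. We ask how much of the model survives in this summary.

For stochastic gradient swarms, all of it does. Let $n\ge4$ individuals in $\mathbf R^d$, $d\ge2$, follow a noisy gradient flow of a confining potential that depends on their mutual distances. The potential need only be locally Lipschitz. It may contain many-body terms and may treat every individual differently. We prove that the noise level and the potential, up to relabeling, are determined by *one bit per frame*: whether the swarm forms a single cluster. The scale and the frame rate are fixed and arbitrary. If the individuals are exchangeable, or if the labeled formigram is observed, uniqueness holds for all $n\ge2$ and $d\ge1$.

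As a consequence, the interleaving distance between formigrams induces a true metric on these models. Within any compact class, the model can also be estimated consistently from a single recording.

## 1 Introduction

Kim and Mémoli [14] summarize a time-varying finite metric space by its *formigram*, the time-varying partition given by single linkage at a scale $\delta$. They define a distance $d_I^F$ between formigrams and prove that nearby motions have nearby formigrams.

Using formigrams to classify swarming behavior calls for a converse: different behaviors should give different formigrams. For individual motions this is false, since a group can deform without splitting or merging. But the object of interest is usually the *rule* that generates the motion. We therefore ask whether two different rules can generate statistically identical formigrams.

We answer this question for swarms governed by a potential and driven by Brownian noise. These are the standard first-order models of attraction and repulsion. The answer is no, and it remains no if we keep from each frame only the information of whether the partition has one block. This bit is constant on the whole region where some individual is far from the others. Its statistics nevertheless determine the potential on that region too.

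**Related work.** The aim of comparing collective motions through their grouping structure goes back to Buchin et al. [8]. Barcodes of formigrams [15] were used to classify simulated flocks in [16]. Other topological summaries of dynamic data are studied in [6, 7, 22]. The evidence in these works that a summary separates generating models is experimental. We know of no earlier uniqueness theorem of this kind for formigrams or their barcodes.

Methods with guarantees for learning interactions use the positions of the individuals, either along trajectories [19] or in unlabeled snapshots [23]. Likewise, the results of [10, 20] on diffusions sampled at a fixed rate assume that the whole state is observed. We borrow from [20] the use of functional calculus to pass from one transition operator to the generator.

For partial observations, the closest results we know are the following.

- In dimension one, Krein's theory of strings recovers a diffusion from its excursion lengths [17]. See also [2].
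- In higher dimension, a drift can be recovered from transition densities between points outside a domain [1].
- An unknown set can be recovered from its indicator along the path of a known process, under suitable conditions [11].

In our problem the process is unknown, its dimension is arbitrary, and no position is ever observed. For finite Markov chains, the analogous problem generally has many solutions [13].

Our first tool comes from Belishev's boundary control method [4], together with Tataru's unique continuation theorem [21]. Operator algebras of distance functions appear in this method in [5], and the method is applied to random data in [12]. There one observes waves on a boundary or an open set. Our second tool is a WKB approximation, in the spirit of Egorov's theorem [24]. Similar conjugations by fast phases are used in quantum control [3]. What is new here is that a binary sequence gives access to both tools, and that the geometry of single linkage then reveals the entire configuration.

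**Our contributions.**

1. We prove that the connectivity bit determines the law of the whole dynamic metric space up to relabeling, at all scales and in continuous time, when $d\ge2$ and $n\ge4$ (Theorem 1). The labeled formigram determines this law for all $n$ and $d$ (Theorem 2).
2. We deduce that the interaction potential is determined (Theorem 3). No parametric form, analyticity, genericity or large-population limit is assumed.
3. As an application, we show that $d_I^F$, and even the bottleneck distance between barcodes, induces a metric on models (Theorem 4). We also give a consistent estimator (Theorem 5).

## 2 Background

Throughout, we fix $n\ge2$, $d\ge1$, a scale $\delta>0$, and a time $\tau>0$ between frames.

### 2.1 Dynamic metric spaces and formigrams

We recall the notions from [14] that we need.

**Formigrams.** A *formigram* over a finite set $X$ assigns to each $t\in\mathbf R$ a partition $\theta_X(t)$ of a subset of $X$, subject to three conditions. The discontinuities are locally finite. Each element is present during a non-empty closed interval. The value at each time is at least as coarse as the values at all sufficiently close times. We write $\bigvee$ for the finest common coarsening.

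A correspondence $R\subset X\times Y$ is a relation that projects onto both factors. It is an *$\varepsilon$-correspondence* between $\theta_X$ and $\theta_Y$ if the following holds, and also holds with $X$ and $Y$ exchanged. Whenever $(x,y),(x',y')\in R$ and $x,x'$ (possibly equal) lie in one block of $\theta_X(t)$, the elements $y,y'$ lie in one block of $\bigvee_{|s-t|\le\varepsilon}\theta_Y(s)$. The infimum of the $\varepsilon$ for which such an $R$ exists is the extended pseudo-metric $d_I^F(\theta_X,\theta_Y)$.

**The formigram of a recording.** We regard a dynamic metric space (DMS) on $\{1,\dots,n\}$ as a continuous path $\gamma$ of distance matrices. The *shape* of a distance matrix is its orbit under relabeling. Let $C_\delta(\gamma(t))$ be the partition into components of the graph that joins individuals at distance at most $\delta$. The frames $0,\dots,m$ give the formigram
$$\theta^m(t):=\bigvee\big\{C_\delta(\gamma(k\tau)) : 0\le k\le m,\ |t-k\tau|\le\tau/2\big\},$$
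where an empty join is the empty partition. No tameness of $\gamma$ is needed.

The *connectivity sequence* $(b_k)_{k\ge0}$ is defined by $b_k=1$ if $C_\delta(\gamma(k\tau))$ has one block, and $b_k=0$ otherwise.

### 2.2 Swarm models

**Configurations.** Let
$$E:=\{x\in(\mathbf R^d)^n : x_1+\dots+x_n=0\},$$
with the Euclidean norm. Let $\Pi$ be the orthogonal projection onto $E$, which subtracts the centroid. For $v\in\mathbf R^n$ and $u\in\mathbf R^d$, write $v\otimes u:=(v(1)u,\dots,v(n)u)$. The standard basis of $\mathbf R^n$ is $e_1,\dots,e_n$.

**Models.** A *swarm model* $\mathsf m$ consists of:

- a state space $M$, equal to $E$ or to $(\mathbf R^d)^n$;
- a noise level $\sigma>0$;
- a locally Lipschitz potential $U:M\to\mathbf R$ with $e^{-U}$ integrable.

We fix the additive constant in $U$ so that $\mu:=e^{-U}dx$ is a probability measure. The swarm is the stationary solution $(\xi_t)_{t\in\mathbf R}$ of
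$$d\xi_t=-\sigma^2\nabla U(\xi_t)\,dt+\sqrt2\,\sigma\,dW_t,$$
where $W$ is a Brownian motion in $M$. Its DMS is $\gamma(t)(i,j):=|\xi_{t,i}-\xi_{t,j}|$. Sets and functions on $E$ are regarded as sets and functions on $M$ by pulling back along $\Pi$.

A model is *intrinsic* if $M=E$ and $U$ depends only on the pairwise distances. The basic example is
$$U(x)=\sum_{i<j}V_{ij}(|x_i-x_j|),\tag{1}$$
which describes individuals with pair interactions $V_{ij}$, seen from their centroid. Non-intrinsic models also allow forces exerted by the habitat. A model is *exchangeable* if $U$ is invariant under relabeling.

**The generator.** We use the standard description of $\xi$ by a Dirichlet form [9]. Let $L\ge0$ be the self-adjoint operator on complex $L^2(\mu)$ associated with $\int|\nabla f|^2d\mu$. Its domain contains $C_c^\infty(M)$ and is contained in $H^1_{\rm loc}(M)$, and
$$Lf=-\Delta f+\nabla U\cdot\nabla f.$$
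The process $\xi$ has continuous paths, does not explode, and has transition operators $e^{-t\sigma^2L}$.

The kernel of $L$ consists of the constants, so $\xi$ is mixing by the spectral theorem. In particular, almost every single connectivity sequence determines its own law through the frequencies of its finite words.

### 2.3 Waves

We use the following case of Tataru's theorem [21]; see also [18, Section 3.1].

**Unique continuation.** *Let $w\in H^1_{\rm loc}$ solve $\partial_t^2w-\Delta w+B(x)\cdot\nabla w=0$ near a point $p$, where $B$ is bounded, measurable and independent of $t$. Let $\Psi$ be smooth and real, with $\Psi(p)=0$ and $|\partial_t\Psi(p)|\ne|\nabla_x\Psi(p)|$. If $w$ vanishes on $\{\Psi>0\}$ near $p$, then $w$ vanishes on a neighborhood of $p$.*

For a non-empty set $G$, let $G^r:=\{x:\operatorname{dist}(x,G)<r\}$. The next lemma is a well-known consequence of unique continuation. We include its proof in Appendix A.

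**Lemma 1** *Let $G\subset M$ be open and non-empty, let $r>0$, and let $f\in L^2(\mu)$. Then $\cos(t\sqrt L)f$ vanishes on $G$ for all $|t|<r$ if and only if $f$ vanishes on $G^r$.*

## 3 Recovering a swarm from its formigram

### 3.1 The uniqueness theorems

Let $\mathsf m$ and $\mathsf m'$ be swarm models. Primes denote objects associated with $\mathsf m'$.

**Theorem 1 (One bit per frame)** *Suppose that the connectivity sequences of $\mathsf m$ and $\mathsf m'$ have the same law. Then $\sigma=\sigma'$, and:*

1. *The shapes of $\gamma(t)$ and $\gamma'(t)$ have the same law as processes indexed by $t\in\mathbf R$.*
2. *If $d\ge2$ and $n\ge4$, then $\gamma'$ has the same law as a fixed relabeling of $\gamma$.*

**Theorem 2 (Labeled formigrams)** *If $\theta^m$ and $\theta'^m$ have the same law for every $m$, then $\sigma=\sigma'$, and $\gamma$ and $\gamma'$ have the same law.*

**Theorem 3 (The interaction law)** *Let $\mathsf m$ and $\mathsf m'$ be intrinsic, and suppose that their connectivity sequences have the same law.*

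1. *If $d\ge2$ and $n\ge4$, then $\mathsf m'$ is a relabeling of $\mathsf m$.*
2. *If both models are exchangeable, or if the hypothesis of Theorem 2 holds, then $\mathsf m'=\mathsf m$.*

For potentials of the form (1), this determines each $V_{ij}$ up to a constant, after the relabeling. Indeed, suppose that $\sum_{i<j}V_{ij}(|x_i-x_j|)$ is constant. Differentiating in $x_i$ and in $x_j$, in the sense of distributions, shows that $z\mapsto V_{ij}(|z|)$ is affine. Being even, it is constant.

To prove the theorems, we build an algebra of operators on which the two models have equal expectations. At first, the only functions known to lie in it are the observed ones. We then enlarge this supply of functions in two ways, by taking distances and by making piecewise linear substitutions.

### 3.2 Visible functions

Let $\varphi$ be the observed function on $E$. For Theorem 1 it is the connectivity bit, and for Theorem 2 it is the partition $C_\delta$. In both cases, the sequences $(\varphi(\xi_{k\tau}))_{k\ge0}$ and $(\varphi(\xi'_{k\tau}))_{k\ge0}$ have the same law.

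On $L^2(\mu)\oplus L^2(\mu')$, put
$$\mathcal L:=\sigma^2L\oplus\sigma'^2L',\qquad T:=e^{-\tau\mathcal L},\qquad \omega:=1\oplus0,\qquad\omega':=0\oplus1.$$
For a bounded Borel function $g$ on $E$, let $[g]$ denote multiplication by $g$ on both summands.

Let $\mathcal N$ be the von Neumann algebra generated by $T$ and the operators $[g]$ with $g$ a function of $\varphi$. That is, $\mathcal N$ is the weak closure of the unital $*$-algebra that they generate. It is closed under strong limits and under bounded Borel functions of its self-adjoint elements.

**Lemma 2** *Every bounded Borel function of $\mathcal L$ belongs to $\mathcal N$. Moreover, $\langle S\omega,\omega\rangle=\langle S\omega',\omega'\rangle$ for every $S\in\mathcal N$.*

**Proof.** The first claim holds because $\lambda\mapsto e^{-\tau\lambda}$ is injective.

The generating $*$-algebra is spanned by the products $S=[g_0]T[g_1]\cdots T[g_m]$, where each $g_k$ is a function of $\varphi$. By the Markov property,
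$$\langle S\omega,\omega\rangle=\mathbf E\prod_k g_k(\xi_{k\tau})=\mathbf E\prod_k g_k(\xi'_{k\tau})=\langle S\omega',\omega'\rangle.$$
Both sides are linear and weakly continuous in $S$, so the equality extends to $\mathcal N$. $\square$

Call a Borel set $B\subset E$ *visible* if $[1_B]\in\mathcal N$. The visible sets form a $\sigma$-algebra that contains all Borel null sets. Call a function *visible* if it is measurable for this $\sigma$-algebra.

Visibility is preserved by Borel operations on finitely many functions and by almost everywhere limits. By functional calculus, a bounded real function $g$ is visible exactly when $[g]\in\mathcal N$.

### 3.3 Distances are visible

Let $A\subset E$ be the set of configurations with at least two blocks at scale $\delta$. It is open and visible. Define
$$\rho:=\delta\sqrt{(n-1)/n},\qquad K_i:=\{\delta\,\Pi(e_i\otimes u):|u|=1\},\qquad K:=\bigcup_iK_i.$$
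In a configuration from $K_i$, all individuals other than $i$ coincide, and $i$ is at distance $\delta$ from them.

**Lemma 3** *For $x\in E$ we have $\operatorname{dist}(x,A)\le\rho$, with equality exactly when $x=0$. The points of $\overline A$ of norm $\rho$ form the set $K$.*

**Proof.** If $y\in\overline A$, the individuals split into two groups, of sizes $k$ and $n-k$ with $1\le k<n$, such that all distances between the groups are at least $\delta$. Hence
$$n|y|^2=\sum_{i<j}|y_i-y_j|^2\ge k(n-k)\delta^2\ge(n-1)\delta^2.\tag{2}$$
Equality throughout forces one group to be a singleton $\{i\}$, and $y\in K_i$. Conversely, $K\subset\overline A$, because $(1+\varepsilon)K\subset A$ for $\varepsilon>0$. This proves the second claim and shows that $\operatorname{dist}(0,A)=\rho$.

Now let $x\ne0$. Choose a unit vector $u$ for which the numbers $\langle x_l,u\rangle$ are not all equal. Let $i$ maximize them, and choose $j$ with $a:=\langle x_i-x_j,u\rangle>0$. For $0<\eta\le a$, put
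$$y:=x+\Pi\big((\delta e_i+\eta e_j)\otimes u\big).$$
Then $\langle y_i-y_l,u\rangle\ge\delta$ for all $l\ne i$, so $y\in\overline A$. Also,
$$|y-x|^2=\delta^2+\eta^2-\frac{(\delta+\eta)^2}{n}=\rho^2-\frac{2\delta\eta}{n}+\frac{n-1}{n}\,\eta^2,$$
which is less than $\rho^2$ for small $\eta$. $\square$

**Lemma 4** *We have $\sigma=\sigma'$. The distance to a non-empty set is visible if that set is open and visible, or if it is the zero set of a continuous visible function.*

**Proof.** Let $G\subset E$ be open, visible and non-empty, and let $r>0$. The strong integral
$$S:=\int_{-r}^r\cos(t\sqrt{\mathcal L})\,[1_G]\,\cos(t\sqrt{\mathcal L})\,dt$$
is a non-negative element of $\mathcal N$. It satisfies
$$\langle SF,F\rangle=\int_{-r}^r\big\|[1_G]\cos(t\sqrt{\mathcal L})F\big\|^2dt.$$
The integrand is continuous in $t$. By Lemma 1, the kernel of $S$ therefore consists of the pairs $f\oplus f'$ with $f=0$ on $G^{\sigma r}$ and $f'=0$ on $G^{\sigma'r}$. The projection onto the orthogonal complement of this kernel is a Borel function of $S$. Thus
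$$1_{G^{\sigma r}}\oplus1_{G^{\sigma'r}}\in\mathcal N.\tag{3}$$

Take $G=A$. Lemma 2 gives $\mu(A^{\sigma r})=\mu'(A^{\sigma'r})$ for all $r>0$. Both measures have positive densities, so by Lemma 3 each of them gives $A^s$ full measure exactly when $s\ge\rho$. Hence $\sigma=\sigma'$.

Now (3) says that every $G^s$ is visible, so $\operatorname{dist}(\cdot,G)$ is visible.

Finally, let $g$ be continuous and visible, with non-empty zero set $Z$. The sets $G_j:=\{|g|<1/j\}$ are open and visible. By compactness of closed balls, $\operatorname{dist}(x,G_j)\to\operatorname{dist}(x,Z)$ for every $x$. $\square$

**Two visible functions.** We apply Lemma 4 three times. First, $\operatorname{dist}(\cdot,A)$ is visible. Second, $\{0\}$ is the zero set of $\rho-\operatorname{dist}(\cdot,A)$, so $|x|$ is visible. Third, $K$ is the zero set of $\operatorname{dist}(x,A)+\big||x|-\rho\big|$, so $\operatorname{dist}(\cdot,K)$ is visible.

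For $x\in E$ we have $\langle x,\Pi(e_i\otimes u)\rangle=\langle x_i,u\rangle$, and hence
$$\operatorname{dist}(x,K_i)^2=|x|^2+\rho^2-2\delta|x_i|.\tag{4}$$
Taking the minimum over $i$, we conclude that
$$\ell(x):=\max_i|x_i|\quad\text{is visible.}$$

### 3.4 Shapes are visible

The function $\ell$ sees only the individual farthest from the centroid. To see the next one, we pull the farthest individual inward. The following lemma permits this, even though the identity of that individual depends on the configuration. Its proof is in Appendix A.

**Lemma 5** *Let $x\mapsto\Lambda(x)$ be a Borel map from $E$ to a finite set of symmetric positive definite operators on $E$. Suppose that*
$$f(x):=\tfrac12\langle(\Lambda(x)-I)x,x\rangle$$
*is visible. Then $x\mapsto g(\Lambda(x)x)$ is visible for every visible $g$.*

**Lemma 6** *Every Borel function of the shape of $x$ is visible.*

**Proof.** We order the individuals as follows. For $k=1,\dots,n-1$, let $c_k$ be the centroid of the individuals other than $i_1,\dots,i_{k-1}$. For $k\le n-2$, let $i_k$ be the one among them that is farthest from $c_k$. Call the last two individuals $i_{n-1}<i_n$.

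A tie in a group of at least three individuals is a non-trivial polynomial condition on $x$. After discarding a null set, we may therefore assume that all these choices are unique and that no two individuals coincide.

For $k\le n-1$, put $y_k:=x_{i_k}-c_k\ne0$. These are the Jacobi coordinates for our order. Since $c_1=0$ and removing $i_k$ shifts the centroid by $-y_k/(n-k)$, we have
$$x_{i_k}=y_k-\sum_{j<k}\frac{y_j}{n-j}\qquad(1\le k\le n),\quad\text{where } y_n:=0.\tag{5}$$
Equivalently, $x=\sum_{k<n}v_k\otimes y_k$. Here $v_k\in\mathbf R^n$ has entry $0$ at $i_1,\dots,i_{k-1}$, entry $1$ at $i_k$, and entry $-1/(n-k)$ elsewhere.

The vectors $v_k$ are mutually orthogonal, their entries sum to zero, and $|v_k|^2=1+1/(n-k)$. Let $P_k(x)$ be the orthogonal projection onto $v_k\otimes\mathbf R^d$. It depends on $x$ only through the order.

*Lengths.* We show by induction that each $|y_k|$ is visible. First, $|y_1|=\ell(x)$.

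Let $2\le k\le n-1$, and suppose that $|y_1|,\dots,|y_{k-1}|$ are visible. For $s\in(0,\infty)^{k-1}$, define the positive definite operator
$$\Lambda_s(x):=I+\sum_{j<k}(s_j-1)P_j(x).$$
The associated function in Lemma 5 is $\frac12\sum_{j<k}(s_j-1)|v_j|^2|y_j|^2$, which is visible. Hence
$$F_s(x):=\ell(\Lambda_s(x)x)^2$$
is visible.

In the configuration $\Lambda_s(x)x$, the individuals $i_1,\dots,i_{k-1}$ are within $O(|s|)$ of the origin. For $l\ge k$, the individual $i_l$ is at
$$x_{i_l}-c_k+z_s,\qquad\text{where }z_s:=-\sum_{j<k}\frac{s_j\,y_j}{n-j}.$$
Thus, for fixed $x$ and all sufficiently small $s$,
$$F_s(x)=\begin{cases}|y_k|^2+2\langle y_k,z_s\rangle+|z_s|^2,&k\le n-2,\\[2pt] |y_k|^2+2|\langle y_k,z_s\rangle|+|z_s|^2,&k=n-1.\end{cases}\tag{6}$$
The second case uses the fact that the last two individuals are at $\pm y_{n-1}+z_s$. Letting $s\to0$ along a sequence shows that $|y_k|$ is visible.

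*Inner products.* Fix $k$ and $s$. The limit of $N(F_{s/N}-|y_k|^2)/2$ as $N\to\infty$ is visible.

For $k\le n-2$, this limit is the linear form $\langle y_k,z_s\rangle$ in $s$, by (6). Its coefficients are linear combinations of finitely many of its values. So $\langle y_j,y_k\rangle$ is visible for $j<k\le n-2$.

For $k=n-1$, the square of the limit is a quadratic form in $s$. In the same way, all products $a_ja_l$ are visible, where $a_j:=\langle y_j,y_{n-1}\rangle$ for $j\le n-2$. Let $\epsilon$ be the sign of the first non-zero $a_j$, or $1$ if there is none. Each $\epsilon a_l$ is a Borel function of these products.

Consequently, the Gram matrix of $(y_1,\dots,y_{n-2},\epsilon y_{n-1})$ is visible. By (5), changing the sign of $y_{n-1}$ only exchanges the last two individuals. So this Gram matrix determines the shape of $x$, and does so continuously. $\square$

### 3.5 Proofs of the uniqueness theorems

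**Proof of Theorem 1.** Lemma 4 gives $\sigma=\sigma'$. Let $g_0,\dots,g_m$ be bounded Borel functions of the shape, and let $t_0<\dots<t_m$. By Lemmas 2 and 6, the operator
$$[g_0]\,e^{-(t_1-t_0)\mathcal L}\,[g_1]\cdots e^{-(t_m-t_{m-1})\mathcal L}\,[g_m]$$
belongs to $\mathcal N$. Lemma 2 and the Markov property now give
$$\mathbf E\prod_kg_k(\xi_{t_k})=\mathbf E\prod_kg_k(\xi'_{t_k}).$$
This proves part 1.

For part 2 we show that, almost surely, the distance matrix never acquires a symmetry, so that individuals can be followed by continuity. See Appendix B. $\square$

**Proof of Theorem 2.** The open set $A_i$ on which $\{i\}$ is a block is now visible. By the equality case of (2), the points of $\overline{A_i}$ of norm $\rho$ form the set $K_i$. Lemma 4 and (4) show that each $|x_i|$ is visible.

Fix $j$, and apply Lemma 5 to the constant positive definite operator
$$\Lambda x:=x+n\,\Pi(e_j\otimes x_j).$$
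Its associated function $\frac n2|x_j|^2$ is visible. For $i\ne j$ we have $(\Lambda x)_i=x_i-x_j$, so $|x_i-x_j|$ is visible.

Thus the whole distance matrix is visible, and we conclude as in part 1 of Theorem 1. $\square$

**Proof of Theorem 3.** A measure invariant under a compact group is determined by its integrals against invariant functions, as one sees by averaging test functions.

Two centered configurations have the same distance matrix exactly when they differ by an element of $O(d)$. Hence, for an intrinsic model, the law of $\gamma(0)$ determines $\mu$. For an exchangeable intrinsic model, the same argument with $O(d)\times S_n$ shows that the law of the shape determines $\mu$.

Finally, $\mu$ determines the continuous function $U$. The claims now follow from Theorems 1 and 2. $\square$

## 4 Application: Comparing and estimating swarming behaviors

In this section $d\ge2$, $n\ge4$, and all models are intrinsic.

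### 4.1 A distance between models

We compare two models by comparing the formigrams that they generate:
$$D(\mathsf m,\mathsf m'):=\sum_{m\ge0}2^{-m}\min\ \mathbf E\big[\min\{d_I^F(\theta^m,\theta'^m),\tau\}\big].$$
The outer minimum is over all couplings of $\theta^m$ and $\theta'^m$. It is attained because these formigrams take finitely many values.

**Theorem 4** *$D$ is a metric on intrinsic models modulo relabeling. This remains true if $d_I^F$ is replaced by the bottleneck distance between the barcodes of the formigrams.*

**Proof.** Each summand is a Wasserstein pseudo-metric, and it vanishes between a model and its relabelings.

Suppose that $d_I^F(\theta^m,\theta'^m)=0$, and take an $\varepsilon$-correspondence $R$ with $\varepsilon<\tau/2$. For $0\le k\le m$, both formigrams are constant on $[k\tau-\varepsilon,k\tau+\varepsilon]$. So $R$ induces surjections in both directions between the blocks of $\theta^m(k\tau)$ and those of $\theta'^m(k\tau)$. Therefore $b_k=b'_k$.

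It follows that if $D(\mathsf m,\mathsf m')=0$, then the connectivity sequences have the same law, and Theorem 3 applies.

In the barcode of a formigram [15], the number of bars containing $t$ equals the number of blocks at time $t$. Here all endpoints lie in $\tau(\mathbf Z+\frac12)$. Thus barcodes at bottleneck distance zero also give $b_k=b_k'$, and the same proof works. $\square$

### 4.2 Estimation from one recording

For a finite binary word $w$, let $p_w(\mathsf m)$ be the probability that the connectivity sequence begins with $w$. Let $\hat p^N_w$ be the number of occurrences of $w$ in the first $N$ observed bits, divided by $N$. Put
$$\|p\|:=\sum_w4^{-|w|}|p_w|.$$
We say that models converge if their noise levels converge and their potentials converge in $W^{1,\infty}_{\rm loc}(E)$.

**Lemma 7** *Each $p_w$ is a continuous function of the model.*

We prove Lemma 7 in Appendix B.

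**Theorem 5 (Consistency)** *Let $\mathcal K$ be a compact set of models, and let the bits be generated by $\mathsf m\in\mathcal K$. Let $\hat{\mathsf m}_N$ minimize $\|p(\cdot)-\hat p^N\|$ over $\mathcal K$. Then, almost surely, $\hat{\mathsf m}_N\to\mathsf m$ modulo relabeling.*

**Proof.** Minimizers exist by Lemma 7. The ergodic theorem and dominated convergence give $\|\hat p^N-p(\mathsf m)\|\to0$ almost surely. Hence
$$\|p(\hat{\mathsf m}_N)-p(\mathsf m)\|\le2\|\hat p^N-p(\mathsf m)\|\to0.$$
By Lemma 7, every accumulation point of $\hat{\mathsf m}_N$ has the same word probabilities as $\mathsf m$. By Theorem 3, it is a relabeling of $\mathsf m$. Compactness of $\mathcal K$ completes the proof. $\square$

**Long words are needed.** No bound $k$ on the word length suffices in Theorem 3. Take an exchangeable model of the form (1), and perturb its kernel by elements of the unit sphere in a $(2^k+1)$-dimensional space of smooth compactly supported functions. By Lemma 7 and the Borsuk–Ulam theorem, two antipodal perturbations give the same probabilities to all $2^k$ words of length $k$. Their potentials differ.

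## 5 Conclusion and Discussion

We showed that the formigram at one scale, sampled at any fixed rate, loses no information about the law of the dynamic metric space of a gradient swarm. When $d\ge2$ and $n\ge4$, the same holds up to relabeling for every summary that retains the connectivity bit. This includes the barcode and the sequence of cluster counts.

Our results have two main limitations. First, they give no rate of estimation, and we expect the nonparametric problem to be severely ill-posed. Second, the proof needs a self-adjoint generator, so it does not cover self-propulsion or velocity alignment.

Some non-gradient forces cannot be recovered at all: adding a steady rigid rotation to an intrinsic model leaves the law of its DMS unchanged. We do not know whether Theorem 1, which concerns only the DMS, holds for arbitrary drifts. We also do not know whether its second part holds when $d=1$ or $n=3$.

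## Appendix A

### Proof of Lemma 1

*Finite speed of propagation.* Let $\psi\in C_c^\infty(G)$ and $w(t):=\cos(t\sqrt L)\psi$. For $t\ge0$, put
$$\chi(t,x):=\min\{1,(\operatorname{dist}(x,\operatorname{supp}\psi)-t)_+\}.$$
Then $\partial_t\chi\le-|\nabla\chi|$ almost everywhere. Since $\psi$ lies in the domain of $L$, for almost every $t$ we have
$$\frac d{dt}\int\chi\,(|\partial_tw|^2+|\nabla w|^2)\,d\mu=\int\partial_t\chi\,(|\partial_tw|^2+|\nabla w|^2)\,d\mu-2\operatorname{Re}\int\overline{\partial_tw}\,\nabla\chi\cdot\nabla w\,d\mu\le0.$$
The integral on the left vanishes at $t=0$, and $w$ is even in $t$. So $w(t)$ is supported within distance $|t|$ of $\operatorname{supp}\psi$.

If $f$ vanishes on $G^r$ and $|t|<r$, it follows that $\langle\cos(t\sqrt L)f,\psi\rangle=\langle f,w(t)\rangle=0$. This proves one implication.

*The converse.* Suppose that $\cos(t\sqrt L)f$ vanishes on $G$ for $|t|<r$. Let $w_\varepsilon$ be its convolution in $t$ with a smooth even mollifier supported in $(-\varepsilon,\varepsilon)$. By the spectral theorem, $w_\varepsilon$ is smooth in $t$ with values in the domain of $L$. Hence it is an $H^1_{\rm loc}$ solution of
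$$\partial_t^2w-\Delta w+\nabla U\cdot\nabla w=0.$$
It vanishes on $(-r+\varepsilon,r-\varepsilon)\times G$.

Fix $x_0\in G$ and $0<\eta<a<r-\varepsilon$. For $0<\lambda\le1$, define
$$\Psi_\lambda(t,x):=\lambda\big(a-\sqrt{t^2+\eta^2}\big)-|x-x_0|,\qquad\Omega_\lambda:=\{\Psi_\lambda>0\}.$$
For small $\lambda$, the function $w_\varepsilon$ vanishes on $\Omega_\lambda$. Let $\lambda^*\le1$ be the supremum of such $\lambda$. Then $w_\varepsilon$ vanishes on $\Omega_{\lambda^*}$.

Suppose that $\lambda^*<1$. Near boundary points of $\Omega_{\lambda^*}$ with $x=x_0$, we already know that $w_\varepsilon$ vanishes. At every other boundary point,
$$|\partial_t\Psi_{\lambda^*}|<1=|\nabla_x\Psi_{\lambda^*}|,$$
so unique continuation applies. Thus $w_\varepsilon$ vanishes on a neighborhood of the compact set $\overline{\Omega_{\lambda^*}}$. This neighborhood contains $\Omega_\lambda$ for some $\lambda>\lambda^*$, a contradiction.

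Hence $\lambda^*=1$, and $w_\varepsilon(0)$ vanishes on the ball of radius $a-\eta$ about $x_0$. Since $x_0$, $a$ and $\eta$ were arbitrary, it vanishes on $G^{r-\varepsilon}$. Finally, $w_\varepsilon(0)\to f$ in $L^2(\mu)$ as $\varepsilon\to0$. $\square$

### Proof of Lemma 5

Replacing $g$ by $\arctan g$, we may assume that $g$ is bounded. For $h>0$, consider the operator
$$R_h:=e^{-\mathrm if/h}\,e^{\mathrm ihL/2}\,g\,e^{-\mathrm ihL/2}\,e^{\mathrm if/h}$$
on $L^2(\mu)$, where functions act by multiplication. Define $R'_h$ in the same way for $\mathsf m'$.

The functions $f$ and $g$ are visible, and $\sigma=\sigma'$. So Lemma 2 gives $R_h\oplus R_h'\in\mathcal N$. It suffices to prove that, as $h\to0$, the operator $R_h$ converges strongly to multiplication by $g(\Lambda(x)x)$. The same proof then applies to $R_h'$.

*A quadratic phase.* Fix one value $\Lambda$ of $\Lambda(\cdot)$. If $M\ne E$, extend it by the identity on $E^\perp$. Put $Q:=\Lambda-I$. For $0\le s\le1$, the operator $\Gamma_s:=I+sQ$ is positive definite. For $\psi\in L^2(M,dx)$, define
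$$\phi_s(x):=\tfrac12\langle Q\Gamma_s^{-1}x,x\rangle,\qquad\psi_s(x):=(\det\Gamma_s)^{-1/2}\,\psi(\Gamma_s^{-1}x),$$
and
$$J^h_s\psi:=e^{\mathrm i\phi_s/h}\,e^{U/2}\,\psi_s.$$
Each $J_s^h$ is an isometry from $L^2(dx)$ onto $L^2(\mu)$.

**Claim.** For every $\psi\in L^2(dx)$, we have $\|e^{-\mathrm ihL/2}J_0^h\psi-J_1^h\psi\|\to0$ as $h\to0$.

*Proof of Claim.* All the operators involved are isometries, so we may assume that $\psi\in C_c^\infty(M)$. We have $\nabla\phi_s=Q\Gamma_s^{-1}x$ and $\Delta\phi_s=\partial_s\log\det\Gamma_s$. Differentiation then gives
$$\partial_s\phi_s+\tfrac12|\nabla\phi_s|^2=0,\qquad\partial_s\psi_s+\nabla\phi_s\cdot\nabla\psi_s+\tfrac12(\Delta\phi_s)\psi_s=0.\tag{7}$$

Let $V$ be a smooth real function. Put $a_s:=e^{V/2}\psi_s$ and $w_s:=e^{\mathrm i\phi_s/h}a_s$. These functions are smooth and supported in a fixed ball $B$, so they lie in the domain of $L$. Expanding $Lw_s$ and using (7), we obtain
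$$\Big(\mathrm i\partial_s-\frac h2L\Big)w_s=e^{\mathrm i\phi_s/h}\Big(\frac{\mathrm i}2\,(\nabla V-\nabla U)\cdot\nabla\phi_s\;a_s-\frac h2La_s\Big).$$
The norms of $La_s$ are bounded independently of $s$ and $h$. Duhamel's formula therefore yields
$$\limsup_{h\to0}\|e^{-\mathrm ihL/2}w_0-w_1\|\le C\,\|\nabla V-\nabla U\|_{L^2(B)}.$$
The constant $C$ is uniform over all $V$ with $|V-U|\le1$ on $B$. For such $V$ we also have
$$\|w_s-J_s^h\psi\|\le C\sup_B|V-U|,$$
uniformly in $h$ and $s$. Taking for $V$ a sequence of mollifications of $U$ makes both bounds tend to zero. This proves the Claim.

*Conclusion.* Since $\Gamma_1=\Lambda$, the definition of $J_1^h$ gives
$$g\,J_1^h\psi=J_1^h\big((g\circ\Lambda)\psi\big).$$
Applying the Claim to $\psi$ and to $(g\circ\Lambda)\psi$, we get
$$\big\|e^{\mathrm ihL/2}\,g\,e^{-\mathrm ihL/2}J_0^h\psi-J_0^h\big((g\circ\Lambda)\psi\big)\big\|\to0.$$

Now suppose that $\psi$ vanishes outside the set $\{x:\Lambda(x)=\Lambda\}$. On this set $f=\phi_0$, so the last display says that
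$$R_h(e^{U/2}\psi)\to(g\circ\Lambda)\,e^{U/2}\psi.$$
Every element of $L^2(\mu)$ is a finite sum of such functions $e^{U/2}\psi$, one for each value of $\Lambda(\cdot)$. Strong convergence follows by linearity. $\square$

## Appendix B

### Proof of part 2 of Theorem 1

*Symmetric configurations have codimension at least two.* For an edge $e=\{i,j\}$ of the complete graph, put $q_e(x):=|x_i-x_j|^2$. These quadratic forms are linearly independent, as the coefficients of $\langle x_i,x_j\rangle$ show. By translation invariance, they remain independent on $E$.

For $e\ne e'$, the form $q_e-q_{e'}$ has rank $2d\ge4$. It is therefore irreducible over $\mathbf C$, since a product of two linear forms has rank at most two.

Let $\pi$ be a permutation with $j:=\pi(i)\ne i$ for some $i$. It moves the $n-2$ edges $\{i,k\}$ with $k\notin\{i,j\}$. It also moves the edges $\{j,k\}$ with $k\notin\{i,j,\pi(j)\}$, and there is at least one of these because $n\ge4$. So $\pi$ moves at least three edges, and there are at least two distinct unordered pairs $\{e,\pi e\}$ with $e\ne\pi e$.

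A configuration whose distance matrix is fixed by $\pi$ is thus a common zero of two non-proportional irreducible polynomials $q_e-q_{\pi e}$. Let $\Sigma$ be the set of configurations whose distance matrix is fixed by some $\pi\ne\mathrm{id}$. It follows that $\Sigma$ is a real algebraic set of codimension at least two. Hence it is a finite union of smooth submanifolds of codimension at least two.

Brownian motion with an absolutely continuous initial law almost surely never hits such a submanifold. By Girsanov's theorem, applied up to the exit times of large balls, $\xi$ and $\xi'$ almost surely never hit $\Sigma$.

*Following the individuals.* Let $\mathcal D$ be the space of distance matrices that are fixed by no non-trivial permutation. The paths $\gamma$ and $\gamma'$ almost surely stay in $\mathcal D$. The map $\mathcal D\to\mathcal D/S_n$ is a covering. By uniqueness of path lifting, two paths in $\mathcal D$ with the same shapes differ by a single relabeling.

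The continuous map
$$C(\mathbf R,\mathcal D)/S_n\to C(\mathbf R,\mathcal D/S_n)$$
is therefore injective. By the Lusin–Souslin theorem, it is a Borel isomorphism onto its image.

Let $\nu$ and $\nu'$ be the laws of $\gamma$ and $\gamma'$. By part 1, they agree on all Borel sets that are invariant under relabeling. Thus
$$\sum_{\pi\in S_n}\pi_*\nu=\sum_{\pi\in S_n}\pi_*\nu'.$$
All measures in these sums are ergodic under time shifts, and distinct ergodic probability measures are mutually singular. Since $\nu'\le\sum_\pi\pi_*\nu$, we must have $\nu'=\pi_*\nu$ for some $\pi$. $\square$

### Proof of Lemma 7

Let $(U_j,\sigma_j)\to(U,\sigma)$. Let $\zeta^j$ and $\zeta$ be the swarms with potentials $U_j$ and $U$ and noise level $1$. The swarm of $(U_j,\sigma_j)$ has the law of $t\mapsto\zeta^j_{\sigma_j^2t}$. Fix $t_1>\sup_j\sigma_j^2\tau|w|$.

The initial laws converge in total variation, by Scheffé's lemma. Start $\zeta^j$ and $\zeta$ at the same point and stop them on leaving a ball $B$. By Girsanov's theorem, the relative entropy of their laws on $[0,t_1]$ is at most
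$$\tfrac14\,t_1\,\|\nabla U_j-\nabla U\|^2_{L^\infty(B)},$$
which tends to zero. The probability that the stationary process $\zeta$ is outside $B$ at some time in $[0,t_1]$ tends to zero as $B$ grows. By Pinsker's inequality, the laws of $\zeta^j$ on $[0,t_1]$ therefore converge to that of $\zeta$ in total variation.

It remains to compare the bits of $\zeta$ at the times $\sigma_j^2k\tau$ and $\sigma^2k\tau$, for $k<|w|$. The paths of $\zeta$ are continuous. The boundary of $A$ is a null set, because on it some pairwise distance equals $\delta$. So these bits almost surely agree for all large $j$, and the word probabilities converge. $\square$
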